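# A Short Proof of Convergence of the Sampled Embedded Mean-Variance Optimal Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The embedding technique for dynamic mean-variance (MV) optimization depends on a real parameter, of which a computation can sample only finitely many values. Dang, Forsyth and Li [1] showed that, for a fixed scalarization weight and increasingly dense samples, every limit point of the sampled optimal points is scalarization optimal. We prove this in a few lines by completing a square, without convexity and without any earlier result on the embedding. Their theorem also states that the whole sequence converges when the optimal point is unique. We prove this for every weight except possibly the smallest one that has an optimal point, and for every weight if the achievable expectations are bounded above. In the remaining case the statement holds exactly when the sequence is bounded, and an explicit example shows that it can fail.

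**Keywords:** mean-variance, embedding, scalarization optimal point, discrete sampling

**AMS Classification:** 90C29, 91G60, 93E20

## 1 Introduction

The purpose of this paper is to give a short, self-contained proof of the convergence theorem of Dang, Forsyth and Li [1, Theorem 3.1], and to correct its last assertion in one boundary case.

### 1.1 Motivation

An MV investor balances the expectation $\mathcal E$ of terminal wealth $W_T$ against its variance $\mathcal V$ by minimizing $\mu\mathcal V-\mathcal E$ for a weight $\mu>0$. The variance prevents a direct use of dynamic programming. A common remedy is to minimize $E[W_T^2-\gamma W_T]$ for each $\gamma$ in a finite grid, and to keep the resulting pair $(\mathcal V,\mathcal E)$ with the least value of $\mu\mathcal V-\mathcal E$. One then needs to know that refining the grid leads to a solution of the original problem.

### 1.2 Background

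#### 1.2.1 Embedding approach

The embedding is due to Li and Ng [3] and Zhou and Li [8]. They showed that an optimal pair for the weight $\mu$ solves the embedded problem with $\gamma=1/\mu+2\mathcal E$. The embedded problems can also produce spurious pairs, which are optimal for no weight. Tse, Forsyth and Li [4] showed how to discard these when a solution is available for every real $\gamma$.

Finite samples are treated in [1]. The proof there, the only one known to us, uses seven lemmas and four theorems quoted from [4]. It selects a minimum element of the optimal set for each weight, and proves that this element is monotone and right-continuous in the weight. It then inverts the associated map from weights to embedding parameters, in order to identify sampled points as exact optima for nearby weights.

#### 1.2.2 Alternative approaches

For Markov decision processes, Xia [5], Xia and Ma [6], and Xia and Yu [7] use the classical formula $E[(W-a)^2]=Var[W]+(E[W]-a)^2$ and optimize over the *pseudo mean* $a$. Our identity (3.1) is this formula with $a=(\gamma-1/\mu)/2$. The comparison that we draw from it appears in [6, inequality (24)], where it serves to discard dominated policies in a finite model. We claim no novelty for this algebra. Our observation is that it replaces all of the supporting theory in [1].

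Limits of minimizing sequences for general weighted sums are studied by Klemenc and Scagliotti [2]. Our final passage to the limit is the standard continuity argument, found also in their Proposition 3.4.

### 1.3 Contributions of this paper

A sampled point need not be exactly optimal for any weight. It is enough that it be nearly optimal for the given one, so $\mu$ can stay fixed throughout. This leads to the following results.

- We derive the limit point assertion of [1, Theorem 3.1] from one identity. The samples need only approach every real number. They need not be nested or approach from one side.
- When the optimal point is unique, the whole sequence converges if and only if it is bounded. We prove boundedness whenever a smaller weight has an optimal point, or the achievable expectations are bounded above.
- We give an example that satisfies all hypotheses of [1, Theorem 3.1] and has a unique optimal point, but in which the sequence diverges. The last assertion of that theorem is therefore false as printed, and the previous item gives its corrected form.

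Section 2 fixes notation, and Section 3 contains the entire proof. Section 4 gives the counterexample, Section 5 treats inexact solvers, and Section 6 concludes.

## 2 Scalarization optimal points and the embedded MV set

We follow the notation of [1]. Let $\mathcal Y$ be the set of pairs $(Var[W_T],E[W_T])$ achieved by admissible controls. We use only that $\mathcal Y$ is a non-empty subset of $[0,\infty)\times\mathbf R$. For $p=(\mathcal V,\mathcal E)$, write

$$f_\mu(p)=\mu\mathcal V-\mathcal E,\qquad q_\gamma(p)=\mathcal V+\mathcal E^2-\gamma\mathcal E .$$

Both functions are continuous, so their infima over a set and over its closure agree.

**Definition 2.1** (Scalarization optimal points). *For non-empty $\mathcal X\subseteq\overline{\mathcal Y}$ and $\mu>0$, let $\mathcal S_\mu(\mathcal X)$ be the set of minimizers of $f_\mu$ over $\overline{\mathcal X}$. Its elements are called scalarization optimal points (SOPs).*

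**Definition 2.2** (Computed embedded set). *For each $\gamma\in\mathbf R$, let $y(\gamma)$ be an arbitrarily chosen minimizer of $q_\gamma$ over $\overline{\mathcal Y}$. Given finite non-empty sets $\Gamma_k\subset\mathbf R$, $k\ge1$, put*

$$\mathcal Y_Q^\dagger=\{y(\gamma):\gamma\in\mathbf R\},\qquad (\mathcal Y_Q^\dagger)^k=\{y(\gamma):\gamma\in\Gamma_k\}.$$

The minimizers exist because $q_\gamma=\mathcal V+(\mathcal E-\gamma/2)^2-\gamma^2/4$ has compact sublevel sets in $\overline{\mathcal Y}$.

**Assumption 2.1** (Sampling). *For every $\gamma\in\mathbf R$, $\operatorname{dist}(\gamma,\Gamma_k)\to0$ as $k\to\infty$.*

This follows from [1, Assumption 3.1], which also requires nested samples and approximation from below.

## 3 Asymptotic properties of the sampled SOPs

### 3.1 Preliminaries

Fix $\mu>0$. For any $\gamma\in\mathbf R$ and $p=(\mathcal V,\mathcal E)$, expanding the square on the left gives

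$$f_\mu(p)+\frac\mu4\Big(\frac1\mu+2\mathcal E-\gamma\Big)^2=\mu\,q_\gamma(p)+\frac\mu4\Big(\frac1\mu-\gamma\Big)^2. \tag{3.1}$$

The last term does not depend on $p$, so $y(\gamma)$ minimizes the left side over $\overline{\mathcal Y}$. Dropping the non-negative square at $y(\gamma)$, we obtain

$$f_\mu(y(\gamma))\le f_\mu(p)+\frac\mu4\Big(\frac1\mu+2\mathcal E-\gamma\Big)^2\qquad\text{for all }p=(\mathcal V,\mathcal E)\in\overline{\mathcal Y}. \tag{3.2}$$

### 3.2 Asymptotic convergence of $\mathcal S_\mu((\mathcal Y_Q^\dagger)^k)$

**Theorem 3.1.** *Let Assumption 2.1 hold, let $\mu>0$, and let $p_k=(\mathcal V_k,\mathcal E_k)\in\mathcal S_\mu((\mathcal Y_Q^\dagger)^k)$ for each $k$.*

*(a) Every limit point of $\{p_k\}$ belongs to $\mathcal S_\mu(\mathcal Y_Q^\dagger)$ and to $\mathcal S_\mu(\mathcal Y)$.*

*(b) If $\mathcal S_\mu(\mathcal Y_Q^\dagger)=\{p_*\}$, then $p_k\to p_*$ if and only if $\{p_k\}$ is bounded.*

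*(c) The sequence $\{p_k\}$ is bounded if $f_\nu$ is bounded below on $\mathcal Y_Q^\dagger$ for some $\nu\in[0,\mu)$.*

*Proof.* Fix any $p=(\mathcal V,\mathcal E)\in\overline{\mathcal Y}$, and apply (3.2) with $\gamma$ a point of $\Gamma_k$ nearest to $1/\mu+2\mathcal E$. Since $f_\mu(p_k)\le f_\mu(y(\gamma))$,

$$f_\mu(p_k)\le f_\mu(p)+\frac\mu4\operatorname{dist}\Big(\frac1\mu+2\mathcal E,\ \Gamma_k\Big)^2. \tag{3.3}$$

The last term tends to zero by Assumption 2.1.

(a) A limit point of $\{p_k\}$ lies in $\overline{\mathcal Y_Q^\dagger}\subseteq\overline{\mathcal Y}$. By (3.3) it minimizes $f_\mu$ over $\overline{\mathcal Y}$, and hence also over $\overline{\mathcal Y_Q^\dagger}$.

(b) By (a), the only possible limit point is $p_*$, so the sequence converges to $p_*$ if it is bounded. Conversely, a convergent sequence is bounded.

(c) By (3.3) and the hypothesis, there is a constant $C$ with $f_\mu(p_k)\le C$ and $f_\nu(p_k)\ge-C$ for all $k$. That is,

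$$\mu\mathcal V_k-C\le\mathcal E_k\le\nu\mathcal V_k+C .$$

Hence $0\le\mathcal V_k\le 2C/(\mu-\nu)$, and $\mathcal E_k$ is bounded as well. $\square$

**Remark 3.1** (Relation to the statement in [1]). Theorem 3.1 of [1] assumes $\mathcal S_\mu(\mathcal Y_Q^\dagger)\ne\emptyset$ and makes two assertions. The first is that limit points lie in $\mathcal S_\mu(\mathcal Y_Q^\dagger)$, which is contained in (a). The second is that $p_k\to p_*$ whenever $\mathcal S_\mu(\mathcal Y_Q^\dagger)=\{p_*\}$.

By (b) and (c), the second assertion holds as soon as $\mathcal S_\nu(\mathcal Y_Q^\dagger)\neq\emptyset$ for some $0<\nu<\mu$. It can therefore fail for at most one weight, namely the least element, if there is one, of

$$\{\nu>0:\mathcal S_\nu(\mathcal Y_Q^\dagger)\ne\emptyset\}.$$

If $\mathcal E$ is bounded above on $\mathcal Y$, as is assumed in [4], then (c) applies with $\nu=0$ and there is no exception. The proof in [1] passes from uniqueness of the limit point to convergence without checking boundedness. Section 4 shows that this step can fail at the exceptional weight.

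**Remark 3.2** (Error in the objective). Suppose that $(\mathcal V_*,\mathcal E_*)\in\mathcal S_\mu(\mathcal Y)$, and that $1/\mu+2\mathcal E_*$ lies between two nodes of $\Gamma_k$ at most $h$ apart. Then (3.3) gives

$$0\le f_\mu(p_k)-\inf_{\mathcal Y}f_\mu\le \mu h^2/16 .$$

## 4 An MV example with a divergent sequence of SOPs

This section shows that boundedness cannot be omitted from Theorem 3.1(b), even under the hypotheses of [1]. It plays no part in the proof above.

### 4.1 The achievable set

Let $A=[0,1]\cup\{4,4^2,4^3,\dots\}$, and define

$$g(c)=\Big(c-\frac13\Big)^2\quad(0\le c\le1),\qquad g(c)=\frac1{72c^2}\quad(c=4,4^2,\dots).$$

Note that $0\le g<1$. A control is a constant $c\in A$, and it gives the terminal wealth $W_T=c+\sqrt{c+g(c)}\,Z$, where $Z$ is standard normal. Thus

$$\mathcal Y=\{(c+g(c),\,c):c\in A\},$$

which is a closed set. Take $\mu=1$ and write $\gamma=1+2a$. At the point with control $c$,

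$$f_1=g(c),\qquad q_\gamma+a^2=g(c)+(c-a)^2. \tag{4.1}$$

The function $g$ vanishes only at $c=1/3$, and this control is the unique minimizer of $q_\gamma$ when $a=1/3$. Therefore

$$\mathcal S_1(\mathcal Y_Q^\dagger)=\mathcal S_1(\mathcal Y)=\{p_*\},\qquad p_*=(1/3,1/3).$$

In particular, the non-emptiness hypothesis [1, Assumption 2.1] holds.

### 4.2 The sampled SOPs

Take the uniform grids

$$\Gamma_k=2^{1-k}\mathbf Z\cap[-2^{k+1},2^{k+1}],\qquad k\ge1 .$$

Each refinement halves the spacing and doubles the range, which is the rule given in [1, Remark 3.3] for satisfying [1, Assumption 3.1]. At level $k$, the parameter $a$ runs over the multiples of $2^{-k}$ in $[-2^k-\frac12,\,2^k-\frac12]$. We bound $g$ on the two kinds of computed control.

*Controls in $[0,1]$.* By (4.1), such a control is either an endpoint of $[0,1]$ or satisfies $c-\frac13=\frac12(a-\frac13)$. The distance from $1/3$ to $2^{-k}\mathbf Z$ is $2^{-k}/3$, so in both cases

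$$g(c)\ge 4^{-k}/36. \tag{4.2}$$

Equality is attained at the node $a$ nearest to $1/3$. Indeed, this node lies in $[0,1]$, so the control $c=a$ beats every $c\ge4$, and the minimizer is $c=\frac12(a+\frac13)$.

*Controls $c\ge4$.* If such a control exceeds $2^k$, then $c\ge2^{k+1}>2a$, and

$$(c-a)^2-\Big(\frac c4-a\Big)^2=\frac{3c}4\Big(\frac{5c}4-2a\Big)\ge\frac{3c^2}{16}>1 .$$

It is then beaten by $c/4\in A$. Hence every computed control satisfies $c\le2^k$.

If $k$ is odd, a computed control $c\ge4$ is thus at most $2^{k-1}$, and $g(c)\ge4^{-k}/18$. The least computed value of $g$ is therefore the one in (4.2).

If $k$ is even, then $2^k\in A$, and this control is computed at $a=2^k-\frac12$, since every other control is at least $5/2$ away from that node. Its value $g(2^k)=4^{-k}/72$ is smaller than that of every other computed control.

Consequently, however ties in Definition 2.2 are broken,

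$$\Big|\mathcal E_k-\frac13\Big|=\frac{2^{-k}}6\quad(k\text{ odd}),\qquad \mathcal E_k=2^k\quad(k\text{ even}).$$

The unique SOP $p_*$ is a limit point of $\{p_k\}$, but the sequence does not converge.

## 5 Application to inexact solvers

Suppose that, at level $k$ and for each $\gamma\in\Gamma_k$, a solver returns a point of $\overline{\mathcal Y}$ that minimizes $q_\gamma$ to within $\epsilon_k$. Let $p_k$ minimize $f_\mu$ among the returned points. By (3.1), inequalities (3.2) and (3.3) hold for these points with $\mu\epsilon_k$ added on the right. Hence, if Assumption 2.1 holds and $\epsilon_k\to0$, every limit point of $\{p_k\}$ still belongs to $\mathcal S_\mu(\mathcal Y)$. This covers suboptimal controls, provided that their means and variances are evaluated exactly.

## 6 Conclusion

Up to a positive factor and an additive constant, the embedded objective is the scalarized objective plus a square. For any given achievable point, that square becomes negligible at the nearest node as the samples become dense. This alone proves that limit points of the sampled SOPs are optimal. If the SOP is unique, the whole sequence converges to it, except possibly at the smallest weight that has an SOP. At that weight convergence is equivalent to boundedness, and it can fail.
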